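# Second-order equal-weight quadrature on graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This note studies how far equal-weight quadrature on a connected $n$-vertex graph can be improved beyond first order. Errors are measured against the Laplacian variation $\|Lf\|_1$, which is at most twice graph total variation and can be much smaller. For an unweighted graph, the uniform measure, and $3\le m\le n/10$, we obtain an $m$-point rule with error $O(n\log m/m^2)\|Lf\|_1$. Trees of maximum degree three show that this order is optimal. For arbitrary edge weights with minimum cut $\kappa$, the error is $O(\log n/(\kappa m))\|Lf\|_1$ once every vertex has target count at least a constant times $\log n$. The logarithm is again necessary in the worst case. Finally, for spectral Sobolev smoothness $s\ge1$, we bound the asymptotic constant in the $m^{-1}$ rate by $O_s(\kappa^{-s/2}n^{|s-2|/2})$ when $s\ne2$ and by $O(\kappa^{-1}\sqrt{\log n})$ when $s=2$. Examples attain these orders whenever $n\ge4$ is a power of two. The upper bounds rest on determinant inequalities for graph Laplacians.

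## 1 Classical second-order quadrature

The $m$-point midpoint rule $Q_m$ on $[0,1]$ has equal weights and satisfies both

$$
\Big|Q_m(f)-\int f\Big|\le\frac{\|f'\|_1}{2m}
\qquad\text{and}\qquad
\Big|Q_m(f)-\int f\Big|\le\frac{\|f''\|_1}{8m^2}.
$$

The note [1] transfers the first estimate to weighted graphs. Its rounded designs have error at most $\Phi_G\,\mathrm{TV}_G(f)/m$, where $\Phi_G$ is an inverse expansion constant. For large $m$, the best first-order constant is now understood up to a factor of two. Jafari's cycle-space approximation bound [2, (7)], based on a method of Alon, Bucić, and Davies [3], implies that $\Phi_G$ can be replaced by $1/\kappa$, where $\kappa$ is the minimum cut weight. A minimum cut with half-integer target count forces a constant of at least $1/(2\kappa)$.

First-order optimality does not yield the second estimate. On a path with an even number of vertices and the uniform measure, taking every other vertex minimizes cut discrepancy. Yet this rule integrates $f(j)=j$ with error $1/2$, although $\|Lf\|_1=2$. Rounding errors have to cancel over long distances, and a general graph offers no ordering along which to arrange this.

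We show that such cancellation is always possible, and we determine its cost in three settings. For the uniform measure, the results are as follows.

(i) On unweighted graphs with $3\le m\le n/10$, the optimal worst-case coefficient of $\|Lf\|_1$ has order $n\log m/m^2$ (Section 3).

(ii) For arbitrary weights and $m\ge Cn\log n$, the coefficient $C\log n/(\kappa m)$ is achievable. For $n$ a power of two, one graph requires this order for infinitely many $m$ (Sections 4–6).

(iii) In the Sobolev scale of [1], with $s\ge1$ and $m\to\infty$, the worst-case constant changes behavior exactly at $s=2$ (Section 7).

## 2 Graphs, measures, and potential discrepancy

Throughout, $G=(V,E,w)$ is connected, has $n\ge2$ vertices, and has positive edge weights. Let $B$ be an oriented incidence matrix, let $W=\operatorname{diag}(w_e)$, and put

$$
L=B^TWB,\qquad \mathcal E(f)=f^TLf,\qquad \kappa=\min_{\varnothing\ne S\subsetneq V}w(\partial S).
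$$

Then $\|Lf\|_1\le2\,\mathrm{TV}_G(f)$, where $\mathrm{TV}_G(f)=\|WBf\|_1$.

The target probability measure $\mu$ has $\mu_*=\min_v\mu(v)>0$. An *$m$-point design* is a measure $\nu_m=N/m$, where $N$ is a nonnegative integer vector with total $m$. A *potential* of a zero-sum vector $\eta$ is a solution of $L\phi=\eta$. Write $\operatorname{osc}\phi=\max\phi-\min\phi$. The letter $C$ denotes absolute constants, and subscripts such as $C_s$ indicate dependence on a parameter.

**Definition 2.1 (Potential discrepancy).** For probability measures $\nu$ and $\mu$, set

$$
D_{\rm pot}(\nu,\mu)=\tfrac12\operatorname{osc}L^\dagger(\nu-\mu).
$$

**Proposition 2.2 (Second-order Koksma–Hlawka inequality).** *For every signal $f$,*

$$
\Big|\int f\,d\nu-\int f\,d\mu\Big|\le\|Lf\|_1\,D_{\rm pot}(\nu,\mu),
$$

*and no smaller coefficient works for all $f$.*

*Proof.* Let $\phi$ be the potential of $\nu-\mu$ with $\max\phi=-\min\phi$. The error is $\langle Lf,\phi\rangle$, which gives the bound. For sharpness, take $Lf=\delta_u-\delta_v$, where $u$ maximizes $\phi$ and $v$ minimizes it. ∎

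For nonempty $U\subseteq V$, the Green matrix $\Gamma_U$ is the inverse of the principal submatrix of $L$ on $V\setminus U$, extended by zero. Its entries are nonnegative, and $L\Gamma_U\eta=\eta$ off $U$. Cauchy–Schwarz gives

$$
g(v)^2\le\Gamma_U(v,v)\,\mathcal E(g)\qquad\text{whenever }g|_U=0. \tag{1}
$$

## 3 A spanning-tree design and a matching lower bound

Call a vector $\delta_u-\delta_v$ a *dipole*, and let $R(u,v)$ denote effective resistance. For $I\subseteq E$, write $w^I=\prod_{e\in I}w_e$.

**Lemma 3.1 (Dipole determinants).** *Let $P$ and $P'$ each have $k$ dipole columns, those of $P$ being $\delta_{u_i}-\delta_{v_i}$. Then*

$$
|\det(P'^TL^\dagger P)|\le\prod_{i=1}^kR(u_i,v_i).
$$

*Proof.* Delete one vertex coordinate from all matrices, so that $L$ becomes invertible. Compute the coefficient of $t^k$ in $\det(L+tPP'^T)$ by the matrix determinant lemma and by Cauchy–Binet. This gives

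$$
\det L\cdot\det(P'^TL^{-1}P)=\sum_{|I|=n-1-k}w^I\det[B_I^T\ P]\,\det[B_I^T\ P'].
$$

Incidence matrices are totally unimodular, so each determinant on the right is $0$ or $\pm1$. The absolute value of the sum is therefore at most its value for $P'=P$. Apply Hadamard's inequality to $P^TL^{-1}P$. ∎

We use the following theorem of Jiang and Reis [4, Theorem 1.1]. If every $k\times k$ minor of a real $p\times q$ matrix $A$ has absolute value at most $\rho^k$, for all $k$, then some $z\in\{-1,1\}^q$ satisfies

$$
\|Az\|_\infty\le C\rho\sqrt{\log(2p)\log(2q)}. \tag{2}
$$

**Theorem 3.2 (Balanced stratified design).** *Suppose that $G$ has a spanning tree whose weights are all at least $\omega$. For every $m\ge1$, some $m$-point design satisfies*

$$
D_{\rm pot}(\nu_m,\mu)\le\frac{C\log(2m)}{\omega m}\Big(1+\frac1{m\mu_*}\Big).
$$

*In particular, the bound is $Cn\log(2m)/m^2$ for an unweighted graph, uniform $\mu$, and $m\le n$.*

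*Proof.* Rescale so that $\omega=1$, and set $\rho=2+4/(m\mu_*)$.

*Strata.* Traverse the tree depth first, recording each vertex when it is first entered and when it is finally left. Consecutive entries of the resulting list $u_1,\dots,u_{2n}$ are at most two steps apart along the tour. Assign to these entries consecutive subintervals of $(0,1]$ of lengths $\mu(u_j)/2$. Let $\pi_i$ be the law of the vertex assigned to a uniform point of $((i-1)/m,i/m]$.

Then $\sum_i\pi_i=m\mu$. The support of $\pi_i$ lies on a segment $P_i$ of the tour with at most $\rho$ steps, and these segments together use each edge at most twice. Hence $R(u,v)\le\rho$ for $u,v\in P_i$. By Cauchy–Schwarz, every signal $g$ satisfies

$$
\sum_{i=1}^m(\operatorname{osc}_{P_i}g)^2\le2\rho\,\mathcal E(g). \tag{3}
$$

*Rounding.* Fix $a_i\in\operatorname{supp}\pi_i$ and let $U=\{a_1,\dots,a_m\}$. For a zero-sum vector $\eta$ with potential $\phi$, put $A\eta=(\phi(a_j)-\phi(a_1))_{j\le m}$.

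Consider the polytope of families $(\pi_i')$ of probability measures with $\operatorname{supp}\pi_i'\subseteq\operatorname{supp}\pi_i$ and $A\sum_i(\pi_i'-\pi_i)=0$. It has at most $2m$ equality constraints, so an extreme point has at most $2m$ nonzero entries. Approximate these measures by probability measures with dyadic rational entries and no larger supports. Choose the approximation so that the error under $A$ is at most $\rho$ in each coordinate.

We now round one binary digit at a time, as in [5]. Suppose that all entries lie in $2^{-t}\mathbb Z$, with $t\ge1$. Each stratum has an even number of entries that are odd multiples of $2^{-t}$. Pair them within each stratum, obtaining at most $m$ dipoles. By Lemma 3.1 and (2), some signed sum $\xi$ of these dipoles has $\|A\xi\|_\infty\le C\rho\log(2m)$. Add $2^{-t}$ times each signed dipole to its stratum. The entries remain nonnegative, the supports do not grow, and all entries now lie in $2^{1-t}\mathbb Z$.

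At the end, stratum $i$ is a point mass $\delta_{v_i}$. Put $\eta=\sum_i(\delta_{v_i}-\pi_i)$, with potential $\phi$. Summing the geometric series of errors gives $\operatorname{osc}_U\phi\le C\rho\log(2m)$.

*Vertices outside $U$.* The function $\phi-\Gamma_U\eta$ is harmonic off $U$ and equals $\phi$ on $U$. Thus

$$
\operatorname{osc}\phi\le\operatorname{osc}_U\phi+2\|\Gamma_U\eta\|_\infty.
$$

Fix $v\notin U$, and put $g=\Gamma_U\delta_v$ and $g_i=\max_{P_i}g$. Then $|(\Gamma_U\eta)(v)|=|\langle g,\eta\rangle|\le\sum_ig_i$. For $t>0$,

$$
\mathcal E(\min\{g,t\})\le\langle\min\{g,t\},Lg\rangle\le t.
$$

Since $g(a_i)=0$, inequality (3) shows that at most $2\rho/t$ of the $g_i$ are at least $t$. The $k$th largest is therefore at most $2\rho/k$, and $\sum_ig_i\le2\rho(1+\log m)$. Hence $\operatorname{osc}\phi\le C\rho\log(2m)$. Divide by $2m$. ∎

The midpoint rule has no logarithm. On graphs, branching makes one unavoidable.

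**Theorem 3.3 (Lower bound on trees).** *For all integers $m,n$ with $3\le m\le n/10$, there is an unweighted $n$-vertex tree of maximum degree three on which, for uniform $\mu$, every $m$-point design satisfies*

$$
D_{\rm pot}(\nu_m,\mu)\ge\frac{n\log_2m}{1600\,m^2}.
$$

*Proof.* Set $\varepsilon=m/n$ and $q=\lfloor1/(10\varepsilon)\rfloor\ge n/(20m)$. We define rooted trees $T(p)$ with $p$ vertices recursively. If $\varepsilon p<3$, let $T(p)$ be a path rooted at an end.

If $\varepsilon p\ge3$, put $y=\varepsilon(p-q)$ and choose $\theta\in[1/4,3/4)$ with $y-2\theta\in\mathbb Z$. Write $y=y_0+y_1$ with $y_i\in\theta+\mathbb Z$ and $|y_0-y_1|\le1$. Let $p_0$ be a nearest integer to $y_0/\varepsilon$, and let $p_1=p-q-p_0$. Since $|\varepsilon p_i-y_i|\le1/20$,

$$
\operatorname{dist}(\varepsilon p_i,\mathbb Z)\ge\tfrac15,\qquad
\varepsilon p_i\ge\tfrac12\varepsilon p-\tfrac35\ge\tfrac14\varepsilon p. \tag{4}
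$$

In particular, $p_i\ge q$. Form $T(p)$ from a path of $q$ vertices, rooted at its first vertex, by joining its last vertex to the roots of $T(p_0)$ and $T(p_1)$. Call the subtrees arising in the construction of $T(n)$ *blocks*.

Fix a design $N/m$ on $T(n)$, and let $\phi$ be a potential of $N-m\mu$. The *deficit* of a set $S$ is $\varepsilon|S|-N(S)$. Summing $L\phi=N-m\mu$ over a descendant subtree shows that its deficit equals the drop of $\phi$ along the edge entering it.

Suppose that a branching block has nonnegative deficit. Its two child blocks have total deficit at least $-\varepsilon q\ge-1/10$. By (4), neither deficit lies in $(-1/5,1/5)$, so one of them is at least $1/5$. In that child, the subtree rooted at each of the first $q$ vertices has deficit at least $1/10$. Thus $\phi$ drops by at least $q/10$ along the corresponding $q$ edges.

The whole tree has deficit zero. Iterating, we reach a terminal block after $t\ge1$ steps. By (4), $m4^{-t}<3$, so $t\ge\frac14\log_2m$. Therefore

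$$
D_{\rm pot}(\nu_m,\mu)\ge\frac{tq}{20m}\ge\frac{n\log_2m}{1600\,m^2}.\qquad∎
$$

**Remark 3.4 (The price of equal weights).** Every tree has a nonempty set $U$ of at most $m$ vertices whose deletion leaves components of size at most $n/m$. For unit weights and uniform $\mu$, it follows that $0\le\Gamma_U\mu\le n/m^2$. The hitting distribution $\nu=\mu-L\Gamma_U\mu$ on $U$ then has $D_{\rm pot}(\nu,\mu)\le n/(2m^2)$. The logarithm in Theorem 3.3 is thus caused by the equal-weight requirement.

## 4 Determinants of integer signals

A weighted graph can have large minimum cut although every spanning tree contains very light edges. To replace $\omega$ by $\kappa$, we need a second determinant inequality.

Normalize $\kappa=4$. The Nash-Williams–Tutte theorem [6] gives $j$ edge-disjoint spanning trees in every $2j$-edge-connected multigraph. By scaling and rational approximation, there is a random spanning tree $T$ with $2\Pr(e\in T)\le w_e$ for every edge. If $L_T$ is its Laplacian with unit weights, then

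$$
\mathbb E L_T\preceq\tfrac12L. \tag{5}
$$

Fix a root $o$ and put $d=n-1$. Identify both the zero-sum vectors and the signals vanishing at $o$ with $\mathbb R^d$, by deleting the coordinate $o$. This preserves the pairing between them. A *frame of rank $k$* is an integer $d\times k$ matrix with independent columns. When $B$ or $L$ acts on a frame, we restore its zero row at $o$.

**Theorem 4.1 (Minor inequality).** *Let $\kappa=4$, let $F$ be a frame of rank $k$, and put $\Sigma=F^TLF$.*

(a) *Every $k\times k$ minor of $\begin{pmatrix}F\\ \frac12LF\end{pmatrix}$ has absolute value at most $\det\Sigma$.*

(b) *The square of every $k\times k$ minor of $F$ is at most $(n^k/k!)\det\Sigma$.*

*Proof.* Put $Y=BF$ and fix a spanning tree $T$. Summing along root paths gives $F=P_TY_T$. Apart from a zero row, $P_T$ is the inverse of the reduced incidence matrix of $T$, so it is totally unimodular. We have

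$$
\begin{pmatrix}F\\ \frac12LF\end{pmatrix}
=\begin{pmatrix}P_T&0\\0&B^T\end{pmatrix}
\begin{pmatrix}I&0\\0&\frac12W\end{pmatrix}\widetilde Y,
\qquad \widetilde Y=\begin{pmatrix}Y_T\\Y\end{pmatrix}.
$$

The first factor is totally unimodular. Let $\widetilde w$ be the diagonal of the second. By Cauchy–Binet, any minor in (a) is bounded in absolute value by

$$
\sum_{|I|=k}\widetilde w^I|\det\widetilde Y_I|
\le\sum_{|I|=k}\widetilde w^I(\det\widetilde Y_I)^2
=\det\big(F^T(L_T+\tfrac12L)F\big).
$$

The inequality holds because $\det\widetilde Y_I$ is an integer. The minor does not depend on $T$, so (5) and concavity of $\log\det$ prove (a).

Similarly, the square of a minor of $F$ is at most

$$
\Big(\sum_{I\subseteq T,\ |I|=k}|\det Y_I|\Big)^2\le\binom{n-1}{k}\det(F^TL_TF).
$$

The same averaging proves (b). ∎

## 5 From determinants to lattice rounding

This section converts determinant bounds into covering bounds by established methods. The Voronoi argument follows Zamir and Feder [7] and Regev and Stephens-Davidowitz [8]. Proposition 5.3(b) is an instance of the subspace flatness problem; see [9, 10] for results on general convex bodies. We give direct proofs of the forms needed here.

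The main external input is the slicing theorem of Klartag and Lehec [11]. It gives an absolute constant $c_0$ such that the uniform distribution on any convex body of volume one in $\mathbb R^k$ has covariance determinant at most $c_0^k$. Write $Q[x]=x^TQx$.

**Lemma 5.1 (A fundamental domain with small covariance).** *Let $M\succ0$ satisfy $\det(F^TMF)\ge1$ for every frame $F$. Then there is a symmetric log-concave random vector, uniformly distributed modulo $\mathbb Z^d$, with covariance at most $2c_0M$.*

*Proof.* For $Q\succeq0$, in any dimension, define

$$
J(Q)=\int_{[0,1]^d}\inf_{z\in\mathbb Z^d}Q[x-z]\,dx.
$$

This function is homogeneous and upper semicontinuous. For $Q\succ0$, the minimizing $z$ is unique almost everywhere. Differentiation under the integral shows that $\nabla J(Q)$ is the covariance of the $Q$-Voronoi cell, a symmetric convex fundamental domain of volume one.

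Let $Q$ maximize $J$ subject to $Q\succeq0$ and $\operatorname{tr}(QM)=1$, with value $\alpha>0$. Let $\mathcal W$ be the smallest rational subspace containing $\ker Q$. The integrand is continuous and invariant under $\ker Q+\mathbb Z^d$. By Kronecker's theorem it is invariant under $\mathcal W$. Hence the form $Q'[x]=\min_{y\in\mathcal W}Q[x-y]$ satisfies $Q'\preceq Q$ and $J(Q')=J(Q)$. Maximality and homogeneity force $Q'=Q$, so $\ker Q=\mathcal W$.

Consequently $Q=FQ_0F^T$, where $Q_0\succ0$ and the $k$ columns of $F$ form a basis of $\mathcal W^\perp\cap\mathbb Z^d$. Since $F^T\mathbb Z^d=\mathbb Z^k$, we have $J(FQ_1F^T)=J(Q_1)$ for all $Q_1\succeq0$. Thus $J(Q_1)\le\alpha\operatorname{tr}(Q_1F^TMF)$, with equality at $Q_0$. Differentiating gives $\nabla J(Q_0)=\alpha F^TMF$. The slicing theorem and the hypothesis now give $\alpha\le c_0$.

We have shown that $J(Q)\le c_0\operatorname{tr}(QM)$ for all $Q\succeq0$. The function $J(Q)-2c_0\operatorname{tr}(QM)+\log\det Q$ therefore attains a maximum on $Q\succ0$. There,

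$$
\nabla J(Q)=2c_0M-Q^{-1}\preceq2c_0M.
$$

Take the uniform distribution on this Voronoi cell. ∎

A *subframe* of $F$ is a frame whose columns lie in the lattice generated by $F$. For $F$ of rank $r$ and $b\ge1$, define

$$
\mathcal M_b(F)=\{M\succeq0:\ \det(F'^TMF')\ge e^{-br}\text{ for every subframe }F'\text{ of }F\}.
$$

This set is convex, by concavity of $\log\det$.

**Lemma 5.2 (Halving the rank).** *Choose $M_F\in\mathcal M_b(F)$ for every frame $F$. There are frames $F_i$ of positive ranks $r_0=d$ and $r_{i+1}\le r_i/2$, and independent symmetric log-concave vectors $X_i$, such that*

$$
\operatorname{Cov}X_i\preceq2c_0e^{2b}M_{F_i}
$$

*and $\sum_iX_i$ is uniform modulo $\mathbb Z^d$.*

*Proof.* Start with $F_0=I$. Given $F_i$ of rank $r$, put $M=e^{2b}M_{F_i}$. Choose a subframe $F'$ minimizing $\det(F'^TMF')$, allowing the empty frame with determinant one. The minimum exists because, in each rank, the determinant is a positive definite form in integer Plücker coordinates relative to $F_i$.

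If $F'$ has rank $k\ge1$, then $e^{2bk-br}\le1$, so $k\le r/2$. By minimality, $F'$ generates a primitive sublattice of the lattice of $F_i$. Extend it to a basis $(F',F'')$ of that lattice, and put

$$
M'=M-MF'(F'^TMF')^{-1}F'^TM,\qquad M''=F''^TM'F''.
$$

Then $0\preceq M'\preceq M$ and $M'F'=0$. For any integer matrix $H$ with independent columns, the Schur complement formula and minimality give

$$
\det(H^TM''H)=\frac{\det\big((F',F''H)^TM(F',F''H)\big)}{\det(F'^TMF')}\ge1.
$$

Let $Y$ be the vector supplied by Lemma 5.1 for $M''$, chosen independently of earlier steps. Set $X_i=M'F''(M'')^{-1}Y$. Then

$$
F'^TX_i=0,\qquad F''^TX_i=Y,\qquad \operatorname{Cov}X_i\preceq2c_0M'\preceq2c_0M.
$$

Continue with $F_{i+1}=F'$ until this frame is empty.

A nonzero $f\in\mathbb Z^d$ lies in the lattice of some $F_i$ but not in that of $F_{i+1}$. For this $i$, the variable $f^TX_i$ is uniform modulo one. By independence, every nontrivial Fourier coefficient of $\sum_iX_i$ on the torus vanishes. ∎

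**Proposition 5.3 (Two covering bounds).**

(a) *Let $Q\succ0$, $a>0$, and $b\ge0$. Suppose that $\det(F^TQ^{-1}F)\ge a^{-k}(k!)^b$ for every frame of every rank $k$. Then each coset of $\mathbb Z^d$ contains a vector $\eta$ with*

$$
Q[\eta]\le C_b\,a\cdot\begin{cases}d^{1-b},&b<1,\\ \log(2d),&b=1,\\ 1,&b>1.\end{cases}
$$

(b) *Let $A$ be an injective $p\times d$ matrix. Suppose that every frame $F$ admits a real matrix $Z$ with $F^TZ=I$ and all maximal minors of $AZ$ at most one in absolute value. Then each coset of $\mathbb Z^d$ contains a vector $\eta$ with $\|A\eta\|_\infty\le C\log(2p)$.*

*Proof.* Suppose that $X$ is uniform modulo $\mathbb Z^d$ and lies in a symmetric convex body $K$ with probability greater than $1/2$. The image of $K$ in the torus then meets each of its translates, so $2K$ meets every coset. It therefore suffices to bound $X=\sum_iX_i$ from Lemma 5.2 with probability greater than $1/2$.

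For a frame $F$ of rank $r$, put

$$
\Pi_{Q,F}=Q^{-1}F(F^TQ^{-1}F)^{-1}F^TQ^{-1}.
$$

Then $\operatorname{tr}(Q\Pi_{Q,F})=r$, and $F'^T\Pi_{Q,F}F'=F'^TQ^{-1}F'$ for every subframe $F'$.

(a) Since $k!/r^k\ge e^{-r}$, the matrix $M_F=ar^{-b}\Pi_{Q,F}$ belongs to $\mathcal M_{b+1}(F)$. Lemma 5.2 gives $\mathbb E\,Q[X]\le C_ba\sum_ir_i^{1-b}$. The ranks at least halve at each step, so Markov's inequality gives the claim.

(b) Let $\pi$ be a strictly positive probability vector on the rows of $A$, and put $Q=A^T\operatorname{diag}(\pi)A$. As in [4, Lemma 2.3], Cauchy–Binet gives

$$
\det(Z^TQZ)\le\sum_{|I|=k}\pi^I\le\frac1{k!}
$$

for the matrix $Z$ of a frame $F$ of rank $k$. Moreover,

$$
1=\det(F^TZ)^2\le\det(F^TQ^{-1}F)\det(Z^TQZ).
$$

Hence $\det(F^TQ^{-1}F)\ge k!$ for all frames. For $F$ of rank $r$, the matrix $M=\Pi_{Q,F}/r$ thus lies in $\mathcal M_1(F)$ and satisfies

$$
\sum_j\pi_j(AMA^T)_{jj}=1. \tag{6}
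$$

It follows that some $M_F\in\mathcal M_1(F)$ has $(AM_FA^T)_{jj}<3$ for every $j$. Otherwise, convex separation would give a probability vector for which the sum in (6) is at least $3$ throughout $\mathcal M_1(F)$. Its average with the uniform vector would contradict (6).

Apply Lemma 5.2 with these matrices. Each $(AX_i)_j$ is symmetric and log-concave with bounded variance. The standard exponential tail bound for log-concave variables gives $\mathbb E\exp(|(AX_i)_j|/C)\le2$. There are at most $1+\log_2d$ independent summands, so

$$
\mathbb E\exp(|(AX)_j|/C)\le2d\le2p.
$$

A union bound gives $\|AX\|_\infty\le C\log(8p^2)$ with probability at least $3/4$. ∎

## 6 Designs controlled by edge connectivity

In the coordinates of Section 4, the vectors $N-m\mu$, with $N\in\mathbb Z^V$ of total $m$, form one coset of $\mathbb Z^d$.

**Theorem 6.1 (Large budgets).** *There is an absolute constant $C_0\ge2$ such that, whenever $m\mu_*\ge C_0\log n$, some $m$-point design satisfies*

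$$
D_{\rm pot}(\nu_m,\mu)\le\frac{C\log n}{\kappa m}.
$$

*Proof.* Normalize $\kappa=4$. Define $A\eta=(\phi,\eta/2)\in\mathbb R^{2n}$, where $\phi$ is the potential of $\eta$ vanishing at $o$. Given a frame $F$, take $Z=LF\Sigma^{-1}$, with $\Sigma=F^TLF$. Then

$$
F^TZ=I,\qquad AZ=\begin{pmatrix}F\\ \frac12LF\end{pmatrix}\Sigma^{-1}.
$$

By Theorem 4.1(a), Proposition 5.3(b) applies. We obtain an integer vector $N$ of total $m$ such that $\eta=N-m\mu$ and its potential are both bounded by $C_0\log n$ in the maximum norm. The assumption on $m$ makes $N$ nonnegative. ∎

To see that the logarithm is necessary, let $G_h$ have as its vertices the $n=2^h$ leaves of a complete binary tree. A *cluster of level $j$* consists of the $2^j$ leaves below a node of height $j$. Join two vertices with weight $4^{1-j}$ if their smallest common cluster has level $j$. The two halves of each cluster are then joined by total weight one.

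**Theorem 6.2 (A hierarchical obstruction).** *The graph $G_h$ has $\kappa=1$. Let $\mu$ be uniform and let $3m\equiv1\pmod n$. For every $m$-point design $N/m$, a potential $\phi$ of $N-m\mu$ satisfies*

$$
\operatorname{osc}\phi\ge\frac h{24},\qquad \operatorname{Var}_\mu\phi\ge\frac h{192}. \tag{7}
$$

*In particular, $D_{\rm pot}(\nu_m,\mu)\ge(\log_2n)/(48m)$.*

*Proof.* Given a cut, take a minimal cluster meeting both sides. Its two halves lie on opposite sides, so the cut has weight at least one. The top-level cut has weight exactly one.

Put $\eta=N-m\mu$. We claim that $\operatorname{dist}(m/2^i,\mathbb Z)\ge1/4$ for $1\le i\le h$. For $i=1$ this holds because $m$ is odd. For $i\ge2$, a representative $t$ of $m$ modulo $2^i$ with $|t|<2^i/4$ would give $0<|3t-1|<2^i$, contrary to the congruence. Thus

$$
|\eta(S)|\ge\tfrac14\qquad\text{for every cluster }S\ne V. \tag{8}
$$

Let $S$ have level $j\ge1$ and halves $S',S''$. Direct summation gives

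$$
L(1_{S'}-1_{S''})=\beta_j2^{-j}(1_{S'}-1_{S''}),\qquad \beta_j=6-2^{j+1-h}\in[4,6).
$$

Write $\phi_S$ for the mean of $\phi$ on $S$, and put $\xi_S=\eta(S')-\eta(S'')$. Pairing the last identity with $\phi$ yields

$$
\phi_{S'}-\phi_S=\xi_S/\beta_j. \tag{9}
$$

Descend from $S_h=V$ to a leaf $S_0$, always choosing the half with larger $\eta$. Then $\eta(S_j)\ge0$ and $|\xi_{S_j}|=2\eta(S_{j-1})-\eta(S_j)$. By (8) and (9),

$$
\phi_{S_0}-\phi_V\ge\frac16\sum_{j=1}^h|\xi_{S_j}|\ge\frac16\sum_{j=0}^{h-1}\eta(S_j)\ge\frac h{24}.
$$

For the variance, let $a_j$ be the mean of $\eta(S)^2$ over clusters of level $j$. Then $a_h=0$, and the mean of $\xi_S^2$ at level $j$ is $4a_{j-1}-a_j$. Orthogonality of the increments (9) gives

$$
\operatorname{Var}_\mu\phi\ge\frac1{36}\sum_{j=1}^h(4a_{j-1}-a_j)\ge\frac1{12}\sum_{j=0}^{h-1}a_j\ge\frac h{192}.\qquad∎
$$

Smaller budgets can be handled by first reducing the graph.

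**Theorem 6.3 (All budgets).** *For every $m\ge1$, with $\ell=\log(2\min\{m,n\})$, some $m$-point design satisfies*

$$
D_{\rm pot}(\nu_m,\mu)\le\frac C\kappa\Big(\frac\ell m+\frac{\ell^2}{\mu_*m^2}\Big).
$$

*Proof.* Normalize $\kappa=4$ and put $\varepsilon=C_0\ell/m\ge1/m$. If $\mu_*\ge\varepsilon$, then $m\ge n$ and Theorem 6.1 applies. Otherwise, set $\rho=12\varepsilon/\mu_*>1$ and choose a nonempty set $U$ minimizing

$$
\Psi(U)=\log\det\Gamma_U+|U|\log\rho+\frac{\mu^T\Gamma_U\mu}{\rho\varepsilon^2},
$$

where the determinant is taken on $V\setminus U$.

For nonempty $U'$ and $v\notin U'$, put $R=\Gamma_{U'}(v,v)$, $t=R/\rho$, and $g=\Gamma_{U'}\delta_v/R$. Adding $v$ to $U'$ subtracts $Rgg^T$ from the Green matrix and divides its determinant by $R$. With $\mu(g)=\int g\,d\mu$, we obtain

$$
\Psi(U')-\Psi(U'\cup\{v\})=\log t+t\,\mu(g)^2/\varepsilon^2. \tag{10}
$$

For $U'=U$ this is nonpositive. Hence, for $v\notin U$,

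$$
\Gamma_U(v,v)\le\rho,\qquad
(\Gamma_U\mu)(v)=R\mu(g)\le\rho\varepsilon\sqrt{t\log(1/t)}\le\rho\varepsilon. \tag{11}
$$

For $u\in U$, let $g_u$ be the harmonic extension of $1_{\{u\}}$ from $U$, and put $\mu'(u)=\mu(g_u)$. This is a probability measure with $L\Gamma_U\mu=\mu-\mu'$. By (11), $D_{\rm pot}(\mu',\mu)\le\rho\varepsilon/2$. If $|U|=1$, then $\mu'$ is itself a design and we are done.

Suppose that $|U|\ge2$. We claim that $\mu'(u)\ge\varepsilon$ for all $u\in U$. With $U'=U\setminus\{u\}$ and $v=u$, expression (10) is nonnegative and $g=g_u$. This proves the claim if $t\le1/e$.

If $t>1/e$, let $a$ be the number of vertices with $g>1/2$. In any spanning tree, a path from $u$ to $U'$ reaches $\{g\le1/2\}$ within $a$ steps, so $g^TL_Tg\ge1/(4a)$. By (5), $1/R=\mathcal E(g)\ge1/(2a)$. Therefore

$$
\mu'(u)\ge a\mu_*/2\ge R\mu_*/4\ge\varepsilon.
$$

The claim follows, and it implies $|U|\le\min\{m,n\}$.

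Let $G'$ be the graph on $U$ whose Laplacian is the Schur complement of $L$. The weight of a cut $S$ in $G'$ is $\mathcal E(g)$, where $g$ is now the harmonic extension of $1_S$. If $g$ takes a value in $[1/3,2/3]$, apply (1) and (11) to $\min\{g,1-g\}$ to get $\mathcal E(g)\ge1/(9\rho)$. Otherwise, the edges leaving $\{g>2/3\}$ give $\mathcal E(g)\ge4/9$. Thus $G'$ has minimum cut at least $1/(9\rho)$.

Theorem 6.1 applies to $(G',\mu')$, because $m\varepsilon\ge C_0\log|U|$. Potentials on $G'$ extend harmonically to potentials on $G$ with the same oscillation. The resulting design satisfies

$$
D_{\rm pot}(\nu_m,\mu)\le\frac{C\rho\ell}m+\frac{\rho\varepsilon}2\le\frac{C\ell^2}{\mu_*m^2}.\qquad∎
$$

## 7 The critical Sobolev exponent

Let $\mathcal L=\operatorname{diag}(\mu)^{-1}L$, which is self-adjoint on $L^2(\mu)$. As in [1, Definition 6.1], put $\|f\|_{\dot H^s}^2=\langle f,\mathcal L^sf\rangle_{L^2(\mu)}$, and let $D_{-s}(\nu,\mu)$ be the dual norm of $\nu-\mu$. It is the largest quadrature error over $\|f\|_{\dot H^s}\le1$. The best asymptotic constant in the $m^{-1}$ rate is

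$$
K_s(G,\mu)=\limsup_{m\to\infty}\ m\min_{\nu_m}D_{-s}(\nu_m,\mu).
$$

**Theorem 7.1 (Worst-case Sobolev constants).** *For every $s\ge1$, every connected weighted graph, and every $\mu$ of full support,*

$$
\kappa^{s/2}K_s(G,\mu)\le C_s\cdot
\begin{cases}
n^{1-s/2},&1\le s<2,\\
\sqrt{\log n},&s=2,\\
n^{s/2-1},&s>2.
\end{cases}
$$

*For every $s\ge1$ and every power of two $n\ge4$, some $n$-vertex graph with uniform $\mu$ attains this bound up to a factor depending only on $s$.*

*Proof. Upper bounds.* Normalize $\kappa=4$. Let $F=(f_1,\dots,f_k)$ be a frame, and let $\gamma\ge1$ be the largest absolute value of its $k\times k$ minors. Let $\lambda_j$ be the nonzero eigenvalues of $\mathcal L$, and let $\widehat f_{a,j}$ be the corresponding coefficients of $f_a$ in an orthonormal eigenbasis. Define

$$
\Delta_t=\det\Big(\sum_{j=1}^{n-1}\lambda_j^t\widehat f_{a,j}\widehat f_{b,j}\Big)_{a,b\le k}\qquad(t\ge0).
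$$

By Cauchy–Binet, $\Delta_t$ is a nonnegative combination of exponentials in $t$, so it is log-convex. Also,

$$
\Delta_0\le\det(F^T\operatorname{diag}(\mu)F)\le\gamma^2\sum_{|U|=k}\prod_{v\in U}\mu(v)\le\frac{\gamma^2}{k!}.
$$

For $s\ge1$, it follows that

$$
\Delta_s\ge\Delta_1^s\Delta_0^{1-s}\ge\Delta_1^s\gamma^{2-2s}(k!)^{s-1}. \tag{12}
$$

Theorem 4.1 gives $\Delta_1\ge\gamma$ and $\Delta_1\ge\gamma^2k!/n^k$. For $1\le s\le2$, inequality (12) therefore yields

$$
\Delta_s\ge\gamma^{2-s}(k!)^{s-1}\ge(k!)^{s-1}.
$$

For $s>2$, it yields

$$
\Delta_s\ge\Big(\frac{\Delta_1}\gamma\Big)^2\Big(\frac{\Delta_1}{\gamma^2}\Big)^{s-2}(k!)^{s-1}\ge n^{-(s-2)k}(k!)^{2s-3}.
$$

Let $Q$ be the squared dual norm of $\dot H^s$, so that $\Delta_s=\det(F^TQ^{-1}F)$. Apply Proposition 5.3(a) with $(a,b)=(1,s-1)$ when $s\le2$, and with $(a,b)=(n^{s-2},2s-3)$ when $s>2$. We obtain $\eta=N-m\mu$ with $Q[\eta]^{1/2}$ of the asserted order. These vectors are bounded independently of $m$, so $N\ge0$ for all sufficiently large $m$.

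*Lower bound for $s<2$.* Take $\mu$ uniform and $m\equiv n/2\pmod n$, so that $|\eta(v)|\ge1/2$ for every design and every vertex. If the largest weighted degree is $d_{\max}$, all eigenvalues of $\mathcal L=nL$ are at most $2nd_{\max}$. Hence

$$
m^2D_{-s}(\nu_m,\mu)^2\ge(2nd_{\max})^{-s}\,n\sum_v\eta(v)^2\ge\tfrac14(2d_{\max})^{-s}n^{2-s}. \tag{13}
$$

The unweighted path has $d_{\max}=2$ and $\kappa=1$, which gives the claim.

*Lower bound for $s=2$.* We have $m^2D_{-2}(\nu_m,\mu)^2=\operatorname{Var}_\mu\phi$, where $\phi$ is a potential of $N-m\mu$. Apply (7).

*Lower bound for $s>2$.* We construct a graph with a half-integer eigenfunction of very low frequency relative to $\kappa$. Write $n=4q$. Take layers $V_{-q},\dots,V_{q+1}$, where the two end layers have $q$ vertices each and the others have one. Set $f=j-\frac12$ on $V_j$, and put

$$
c_j=-\sum_{i\le j}|V_i|\big(i-\tfrac12\big)\qquad(-q\le j\le q).
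$$

The smallest $c_j$ is $c=q(q+\frac12)$. Join all pairs in $V_j\times V_{j+1}$ by edges of equal weight, with total $c_j$. Join all pairs inside each end layer with weight $c$. Every cut splits an end layer or separates two consecutive layers, so $\kappa=c\ge n^2/16$.

With $c_{-q-1}=c_{q+1}=0$, we have $Lf=(c_{j-1}-c_j)/|V_j|=f$ on $V_j$. For uniform $\mu$, therefore, $\mathcal Lf=nf$, $\int f\,d\mu=0$, and $\|f\|_{\dot H^s}\le\frac12n^{s/2+1}$. When $m$ is odd, every design has $|\int f\,d\nu_m|\ge1/(2m)$. Consequently

$$
\kappa^{s/2}K_s(G,\mu)\ge(n/4)^sn^{-s/2-1}=4^{-s}n^{s/2-1}.\qquad∎
$$

**Remark 7.2 (Meaning of the threshold).** Inequality (13) is the cost of rounding at individual vertices, even if all the error is placed at the highest frequency. Suppose that $\mu$ is uniform and $d_{\max}=O(\kappa)$. For $1\le s<2$, Theorem 7.1 attains this cost however small the spectral gap is. At $s=2$, the graph $G_h$ forces an additional factor $\sqrt{\log n}$. For $s>2$, the worst-case constant exceeds $\kappa^{-s/2}n^{1-s/2}$ by the polynomial factor $n^{s-2}$.

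## 8 Interpretation and research directions

Equal weights are compatible with second-order accuracy on every connected graph. In the regimes of Theorems 3.3 and 6.1, the worst-case price is exactly one logarithm. Fixing the budget in advance is essential. Adding a sample at $v$ changes the potential of $N-m\mu$ by a potential of $\delta_v-\mu$, which has oscillation of order $n$ on a uniform unweighted path. A progressive sequence therefore cannot meet these bounds at consecutive large budgets.

Three questions remain.

1. For general weights, uniform $\mu$, and $3\le m\le n/10$, Theorems 3.3 and 6.3 differ by a factor of order $\log m$. We have not determined which order is correct.
2. The sharpness statements are worst-case statements over graphs. Which individual graphs need the logarithm?
3. The lattice designs are existence results. Can they be computed in polynomial time?

Several lines of earlier work are related. The seminorm $\|Lf\|_1$ is a penalty used in graph trend filtering [12]. Writing a rounding error as a higher-order difference of a bounded sequence is the principle of sigma–delta quantization [13], and noise shaping for bandlimited graph signals is studied in [14]. Linderman and Steinerberger [15] bound quadrature errors for bandlimited signals with general quadrature weights. Cloninger and Mhaskar [16] construct graph sequences by potential theory. The closest results are the first-order bounds of [1, 2]. Our contributions relative to this work are the Laplacian minor inequality, the second-order and Sobolev designs, and the examples showing their optimality.
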